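\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\baselinestretch}{1.15}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof of Single-troughed Regret\\ under Base Rate Neglect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two experts forecast a binary state, each giving the base rate a weight $\lambda\in[0,1]$, where a Bayesian would use weight $1$. \citet{kong2024} showed that the worst-case regret of every aggregator is single-troughed in $\lambda$: it is monotone, or it falls and then rises. Their proof reduces to two-signal information structures by linear programming and then differentiates an explicit loss formula twice.

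We give a proof that needs neither step. If we freeze the benchmark's forecasts along with the experts' predictions, the loss becomes a weighted average of two fixed numbers, with a weight that is monotone in $\lambda$. The theorem follows directly. The proof is self-contained and also covers the endpoint $\lambda=0$, which the original argument leaves out. It applies equally to any finite number of experts and any bounded proper loss.
\end{abstract}

\section{Introduction}

Omar is buying a house and asks two inspectors how likely it is that the roof is sound. Perhaps sound roofs in this town outnumber bad ones by $3$ to $1$, and the inspectors take full account of this. Or perhaps the odds are $9$ to $1$, and the inspectors, absorbed by what they see, use only the square root of these odds. Given the same evidence, they write the same reports in both cases.

Now suppose Omar compares two fixed ways of reaching a forecast. The first has some average advantage over the second on sound roofs, and some other average advantage on bad roofs. These two numbers are the same in both cases. Only the share of sound roofs differs: it grows as we posit more neglectful inspectors behind the same reports. So the overall comparison can move in only one direction. We show that this simple fact explains the main structural theorem of \citet{kong2024}.

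\paragraph{\textbf{The Base Rate Neglect Model}}
Let $\mu$ be the prior probability of state $\omega=1$, and let $P_i^\sigma(s_i)$ be the probability that expert $i$ sees signal $s_i$ when $\omega=\sigma$. An expert with \emph{base rate consideration degree} $\lambda\in[0,1]$ raises the prior odds to the power $\lambda$ before applying Bayes' rule. Her prediction is
\begin{equation}\label{eq:prediction}
x_i=\frac{P_i^1(s_i)}{P_i^1(s_i)+t\,P_i^0(s_i)},
\qquad\text{where } t=\Big(\frac{1-\mu}{\mu}\Big)^{\lambda}.
\end{equation}
We call $t$ the \emph{perceived odds}. The prior and the degree affect predictions only through $t$.

\paragraph{\textbf{Robust Framework}}
An aggregator $f$ sees the two predictions and nothing else. As in \citet{arieli2018}, it competes with an omniscient aggregator that sees the signals and knows how they were generated. The regret $R_\lambda(f)$ is the worst-case expected excess loss of $f$ when the experts have degree $\lambda$.

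\subsection{Summary of Results}

We reprove Theorem~1 of \citet{kong2024}: for every aggregator $f$, the curve $\lambda\mapsto R_\lambda(f)$ is single-troughed. No regularity of $f$ is assumed.

\paragraph{\textbf{A Simpler Proof}}
The original proof, which is the only earlier one we know of, has four steps.
\begin{itemize}
\item[(1)] Reduce to two signals per expert, using multilinearity of the loss and basic feasible solutions of a linear program.
\item[(2)] Move the prior with $\lambda$ so that the predictions stay fixed.
\item[(3)] Write out the relative loss at each of the four signal profiles, and establish convexity in the prior from its second derivative.
\item[(4)] Pass to the supremum by a three-point characterization of single-troughed functions.
\end{itemize}
We keep the change of prior in (2) and the three-point inequality in (4), both of which we take from their proof. Steps (1) and (3) carry nearly all of the computation, and we remove them. They serve to control the omniscient posterior, which moves nonlinearly with the prior. We hold the benchmark fixed instead. This can only understate the regret, and a lower bound is all the proof needs.

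\paragraph{\textbf{The Whole Interval}}
The change of prior is undefined at $\lambda=0$, so the original argument treats $\lambda\in(0,1]$. We reach $\lambda=0$ by giving each expert one extra signal (Lemma~\ref{lem:zero}). The original argument also picks a minimum point of the curve without showing that one exists. Our proof does not need such a point, but we show separately that there is one (Claim~\ref{claim:trough}).

\subsection{Related Work}

\paragraph{\textbf{Robust Aggregation}}
\citet{arieli2018} introduce the regret criterion for Bayesian experts and use the two-signal reduction to evaluate particular aggregators. \citet{guo2025} compute nearly optimal aggregators, and \citet{chen2026} study closed-form log-odds rules, also when the state space is unknown. These works concern the size of the regret, whereas our subject is its dependence on $\lambda$.

\paragraph{\textbf{Base Rate Neglect}}
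The bias was documented by \citet{kahneman1973}. For the power form in \eqref{eq:prediction}, see \citet{grether1980} and \citet{benjamin2019}. \citet{kong2024} bring this model into robust aggregation. \citet{huang2026} find that another departure from rationality, quantal response, can also help an aggregator.

\paragraph{\textbf{Sources of the Technique}}
Evaluating the Bayes rule for one prior under another prior is the classical reason why the Bayes risk is concave \citep{degroot1970}. Our contribution is to apply it along the path of priors of \citet{kong2024}. The extra signal in Lemma~\ref{lem:zero} adapts a device from their lower bound instance, itself modeled on \citet{arieli2018}, where a state-revealing signal is used to offset the prior.

\section{Problem Statement}

The model is that of \citet{kong2024}. An information structure $\theta=(\mu,P)$ consists of a prior $\mu\in(0,1)$ and, for each expert $i\in\{1,2\}$, distributions $P_i^0,P_i^1$ on a discrete signal space $\mathcal S_i$. The state $\omega\in\{0,1\}$ equals $1$ with probability $\mu$. Given $\omega$, the signals $\bs=(s_1,s_2)$ are drawn independently from $P_1^\omega$ and $P_2^\omega$. We ignore signals that are impossible in both states. Let $\Theta$ be the set of all such structures, on all discrete signal spaces, and let $\bx_\theta(\bs,\lambda)$ be the pair of predictions given by \eqref{eq:prediction}.

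\subsection{Aggregator Evaluation}

An aggregator is any function $f:[0,1]^2\to[0,1]$. Forecasts are scored by the square loss $L(p,\omega)=(p-\omega)^2\in[0,1]$. The omniscient aggregator outputs $f^*_\theta(\bs)=\Pr_\theta[\omega=1\mid\bs]$, which we set to $0$ on profiles of probability zero. The regret of $f$ is
\[
R_\lambda(f)=\sup_{\theta\in\Theta}\ \E_\theta\big[L(f(\bx_\theta(\bs,\lambda)),\omega)-L(f^*_\theta(\bs),\omega)\big].
\]
The expectation is called the \emph{relative loss} of $f$ at structure $\theta$ and degree $\lambda$.

\section{Warm Up: Replacing the Omniscient Aggregator}

We never use a formula for the omniscient aggregator. It is enough that no other function of the signals does better.

\begin{observation}\label{obs:benchmark}
For every $\theta\in\Theta$, every $\lambda\in[0,1]$ and every $g:\mathcal S_1\times\mathcal S_2\to[0,1]$,
\[
\E_\theta\big[L(f(\bx_\theta(\bs,\lambda)),\omega)-L(g(\bs),\omega)\big]\le R_\lambda(f).
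\]
\end{observation}

Indeed, the conditional mean $f^*_\theta(\bs)$ minimizes expected square loss given $\bs$. Replacing $g$ by $f^*_\theta$ therefore cannot decrease the left side, and it turns that side into a relative loss.

\section{The Shape of Regret Curves}

\begin{theorem}[Single Trough; \citealp{kong2024}]\label{thm:main}
For every aggregator $f$, the curve $\lambda\mapsto R_\lambda(f)$ is single-troughed on $[0,1]$. That is, it is nonincreasing on an interval starting at $0$, and nondecreasing on the rest of $[0,1]$, which may be empty.
\end{theorem}

The idea is to draw, through each relative loss, a monotone curve that stays below the regret. A loss that occurs at one degree is then matched either at all smaller degrees or at all larger ones, so the regret cannot have a peak.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R_\lambda=R_\lambda(f)$. Fix $b\in(0,1]$ and $\theta=(\mu,P)$, and let $\ell$ be the relative loss of $f$ at $\theta$ and degree $b$. We construct a monotone function $\phi$ on $[0,1]$ such that
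\begin{equation}\label{eq:minorant}
\phi(b)=\ell\qquad\text{and}\qquad \phi(\lambda)\le R_\lambda\quad\text{for all }\lambda\in[0,1].
\end{equation}
If $\mu=\frac12$, the predictions do not depend on the degree, so the constant $\phi=\ell$ works. By symmetry between the states,\footnote{Formally, exchange the names of the states and replace $f$ by $1-f(1-x_1,1-x_2)$. This preserves every relative loss, and hence the regret curve.} we may now assume $\mu>\frac12$. The perceived odds $t=(\frac{1-\mu}{\mu})^b$ then lie in $(0,1)$.

Freeze the benchmark $g=f^*_\theta$, and record the excess loss of $f$ in each state:
\begin{equation}\label{eq:gap}
D_\sigma=\E_\theta\big[L(f(\bx_\theta(\bs,b)),\omega)-L(g(\bs),\omega)\ \big|\ \omega=\sigma\big],\qquad \sigma\in\{0,1\}.
\end{equation}
Let $u(\lambda)=1/(1+t^{1/\lambda})$ for $\lambda>0$, let $u(0)=1$, and put
\[
\phi(\lambda)=u(\lambda)\,D_1+\big(1-u(\lambda)\big)\,D_0 .
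\]
Since $u$ is decreasing, $\phi$ is monotone. Since $u(b)=\mu$, we have $\phi(b)=\ell$.

For $\lambda>0$, consider experts of degree $\lambda$ in the structure $(u(\lambda),P)$. Their perceived odds are $(t^{1/\lambda})^\lambda=t$, so they still predict $\bx_\theta(\bs,b)$. The distribution of the signals in each state is also unchanged. The expected excess loss of $f$ over $g$ in this structure is therefore $\phi(\lambda)$, and Observation~\ref{obs:benchmark} gives $\phi(\lambda)\le R_\lambda$. The remaining value $\phi(0)=D_1$ is covered by the next lemma, whose short proof is in Appendix~\ref{app:zero}.

\begin{lemma}[Complete Neglect]\label{lem:zero}
If $\mu>\frac12$, then $D_1\le R_0$.
\end{lemma}

This establishes \eqref{eq:minorant}. Whenever $0\le a<b<c\le 1$, monotonicity gives $\ell=\phi(b)\le\max\{\phi(a),\phi(c)\}\le\max\{R_a,R_c\}$. Taking the supremum over $\theta$, we obtain
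\begin{equation}\label{eq:three}
R_b\le\max\{R_a,R_c\}\qquad\text{for all } 0\le a<b<c\le1 .
\end{equation}

Finally, let $J$ be the set of degrees $b$ with $R_a<R_b$ for some $a<b$. If $b\in J$ and $c>b$, then \eqref{eq:three} forces $R_c\ge R_b>R_a$, and in particular $c\in J$. So $J$ is empty or an interval ending at $1$, and the regret is nondecreasing on it. On $[0,1]\setminus J$ the regret is nonincreasing by the definition of $J$.
\end{proof}

The two monotone pieces can in fact be taken to be closed intervals that meet at a minimum. This supplement is not used above, and we prove it in Appendix~\ref{app:trough}.

\begin{claim}[The Trough Is Attained]\label{claim:trough}
For every aggregator $f$ there is $\lambda^*\in[0,1]$ such that $R_\lambda(f)$ is nonincreasing on $[0,\lambda^*]$ and nondecreasing on $[\lambda^*,1]$.
\end{claim}

\section{Conclusion}

Regret curves are single-troughed because a change in the degree of neglect can be traded for a monotone change in the prior, and the loss against a fixed benchmark is affine in the prior. The proof of Theorem~\ref{thm:main} never uses that there are two experts. Of the loss, it uses only boundedness and the optimality of the posterior. The theorem thus holds for any finite number of experts with a common degree, and for any bounded proper loss.

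Our argument concerns one aggregator at a time. An infimum of single-troughed curves can have several troughs, so it does not settle the conjecture of \citet{kong2024} that the optimal regret $\inf_f R_\lambda(f)$ is V-shaped.

\appendix

\section{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

Experts of degree $0$ ignore the prior, so we move the factor $t\in(0,1)$ into the likelihoods. Give each expert a new signal $*$, and for the old signals $s_i$ define
\[
Q_i^1(s_i)=P_i^1(s_i),\quad Q_i^0(s_i)=t\,P_i^0(s_i),
\qquad\text{with}\quad Q_i^1(*)=0,\quad Q_i^0(*)=1-t .
\]
Extend $g$ by $0$ to profiles containing $*$. Take any prior $\nu\in(0,1)$. By \eqref{eq:prediction}, experts of degree $0$ in $(\nu,Q)$ predict $\bx_\theta(\bs,b)$ on every old profile $\bs$. In state $1$ the signals are distributed as in $\theta$, so the expected excess loss of $f$ over $g$ is $D_1$. In state $0$ it is at least $-1$. Observation~\ref{obs:benchmark} gives $R_0\ge\nu D_1-(1-\nu)$. Let $\nu\to1$. \qed

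\section{Proof of Claim~\ref{claim:trough}}\label{app:trough}

It suffices to show that $R_\lambda$ is lower semicontinuous on $[0,1]$. It then has a minimum point $\lambda^*$, and \eqref{eq:three} with $c=\lambda^*$ or $a=\lambda^*$ gives the two monotonicity statements. So fix $b\in[0,1]$ and a structure $\theta=(\mu,P)$ with relative loss $\ell$ at degree $b$. We must show that $\liminf_{\lambda\to b}R_\lambda\ge\ell$.

For $b>0$ this follows from \eqref{eq:minorant}, because the function $\phi$ constructed there is continuous.

For $b=0$, assume by symmetry that $\mu\ge\frac12$, and define $g$, $D_0$, $D_1$ as in \eqref{eq:gap}. Given $\lambda>0$, let $\tau=(\frac{1-\mu}{\mu})^\lambda\in(0,1]$. Set $Q_i^0=P_i^0$ and $Q_i^1=\tau P_i^1$ on the old signals, put $Q_i^0(*)=0$ and $Q_i^1(*)=1-\tau$, and extend $g$ by $0$. In $(\mu,Q)$ at degree $\lambda$, the factor $\tau$ cancels from \eqref{eq:prediction}, so the predictions on old profiles are $\bx_\theta(\bs,0)$. In state $0$ the signals are distributed as in $\theta$. In state $1$ they are both old with probability $\tau^2$, and are then distributed as in $\theta$. By Observation~\ref{obs:benchmark},
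\[
R_\lambda\ \ge\ \mu\big(\tau^2D_1-(1-\tau^2)\big)+(1-\mu)D_0 .
\]
As $\lambda\to0$ we have $\tau\to1$, and the right side tends to $\mu D_1+(1-\mu)D_0=\ell$. \qed

\end{document}
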